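\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}\,}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\Large\textbf{P\'olya's Characterization with Random Radii:\\ All Moments Suffice, and Finitely Many Do Not}}
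\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniqueness problem for Gaussian modulators leads, when the norms of the data have a random limit $R$, to the equation $(R_1^2+R_2^2)^{1/2}Z \eqdist R_1Z_1+R_2Z_2$, where subscripts denote independent copies. For constant $R$, P\'olya's theorem states that $Z$ is normal. We ask how many moments of $R$ are needed to preserve this conclusion, and we show that the answer is all of them. If every moment of $R$ is finite then $Z$ is normal, with no regularity assumed of $Z$. However, for every finite $p$ there are radii arbitrarily close to $1$ in $L^p$ for which the equation has a continuum of non-normal solutions of variance one. These solutions can be chosen to be marginals of spherically symmetric laws in any prescribed dimension, whereas spherical symmetry in all dimensions forces normality for every radius. We also prove that if $\E R^p<\infty$, $p\ge2$, then every solution has finite moments of all orders below $p+2$, and that $p+2$ cannot be increased. The radii of multivariate $t$-distributions with more than two degrees of freedom are shown to admit only normal solutions.
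\end{abstract}

\tableofcontents

\section{Introduction and motivation}

In random linear modulation, a data vector $X_n\in\R^{d_n}$ is observed through the projection $Y_n=\Xi_n'X_n$, where the modulator $\Xi_n$ is independent of $X_n$ and $d_n\to\infty$. If $\Xi_n$ is Gaussian and independent copies of $X_n$ are nearly orthogonal, then the conditional law of $Y_n$ given $\Xi_n$ is nearly nonrandom \citep{DF,DZ}. \citet[Theorem 2.5]{BR25} proved that, when $\|X_n\|$ tends to a positive constant, no other modulators with characteristic functions of a fixed form $\psi(\|u\|^2)$ have this property. Their proof rests on the theorem of \citet{Polya} that $\sqrt2\,Z\eqdist Z_1+Z_2$ only for normal $Z$.

When $\|X_n\|$ has a random limit $R$, the same calculation \citep[Remark 2.7]{BR25} produces the equation
\begin{equation}\label{eq_psi}
\E\psi\big((R_1^2+R_2^2)s\big)=\big[\E\psi(R^2s)\big]^2,\qquad s\ge0 .
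\end{equation}
For a random variable $Z$ with characteristic function $\psi(t^2)$, this reads
\begin{equation}\label{eq_main}
(R_1^2+R_2^2)^{1/2}Z\eqdist R_1Z_1+R_2Z_2 .
\end{equation}
Here $R_1,R_2$ are copies of $R$, $Z_1,Z_2$ are copies of $Z$, and all the variables are independent. By a \emph{radius} we mean a random variable $R\ge0$ with $\P(R>0)>0$. We call it a \emph{P\'olya radius} if every solution $Z$ of \eqref{eq_main} is normal, constants being counted as normal. Our question is whether every radius is a P\'olya radius and, if not, how many finite moments are needed to make it one.

The closest earlier result is due to \citet[Theorem 2.1 and Example 3.1]{BR26}. As one case of a theory of equations indexed by set-partitions, they proved that \eqref{eq_main}, and its analog with any number of independent coefficients, implies normality if the coefficients have all moments \emph{and} the characteristic function of $Z$ is analytic. They also describe an earlier theorem of Avksent'ev, in which the odd moments of $Z$ are assumed to vanish, and they refer to \citet[p.~29]{KKM} for a version under regularity conditions. Linear forms with random coefficients were studied also by \citet{ZKM}. If the coefficients are dependent and the sum of their squares is constant, then $Z$ is a fixed point of a smoothing transform, and such fixed points are well understood \citep{AM,IM}. In \eqref{eq_main}, however, the random factor on the left cannot be divided out. We know of no earlier example of a non-normal solution.

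In Section \ref{sec_normal} we prove that every radius with all moments finite is a P\'olya radius. Nothing is assumed of $Z$, and the result holds for any finite number of coefficients that are either independent or nonnegative. We also show that if $\E R^p<\infty$, $p\ge2$, then $Z$ has all moments of order below $p+2$. A separate, elementary argument extends the modulation theorem of \citet{BR25} to every radius.

Section \ref{sec_nonnormal} contains our main result. For any $p\ge2$, $d\in\N$ and $\varepsilon\in(0,1]$, we construct a radius with $\E|R-1|^p<\varepsilon$ for which \eqref{eq_main} has a continuum of spherically symmetric solutions in $\R^d$, each having an infinite moment of order $p+2+\varepsilon$. Thus P\'olya's theorem can be destroyed by an arbitrarily small $L^p$-perturbation of its coefficients, and the results of Section \ref{sec_normal} are sharp.

Two of the underlying ideas come from earlier work. In the theory of identically distributed linear forms $\sum a_jZ_j$ and $\sum b_jZ_j$ with nonrandom coefficients, \citet{Linnik} discovered that the solutions are governed by the zeros of $\sum|a_j|^z-\sum|b_j|^z$, and that positivity requires a real zero to dominate the complex ones; see \citet[Chapter 2]{KLR}. The corresponding function for \eqref{eq_main} has no positive zero other than $z=2$ in its strip of convergence, and we obtain the required zero beyond that strip. The use of Landau's theorem to locate the tail index of a solution is familiar from the study of smoothing transforms \citep{ADM}.

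In Section \ref{sec_examples} we give examples of P\'olya radii with heavy tails, and in Section \ref{sec_conclusions} we state some open problems.

\section{Normality and moment properties of the solutions}\label{sec_normal}

\subsection{Regularity conditions and characterization results}

Let $(R_1,\ldots,R_k)$ be a random vector in $\R^k$, with Euclidean norm $S$. Let $Z,Z_1,\ldots,Z_k$ be independent, identically distributed, and independent of that vector. We consider the equation
\begin{equation}\label{eq_k}
SZ\eqdist R_1Z_1+\cdots+R_kZ_k
\end{equation}
under the following conditions, both of which hold in the setting of \eqref{eq_main}.
\begin{enumerate}[label=(R.\arabic*)]
\item\label{R1} With positive probability, at least two of $R_1,\ldots,R_k$ are nonzero.
\item\label{R2} The variables $R_1,\ldots,R_k$ are mutually independent, or they are all nonnegative.
\end{enumerate}

\begin{theorem}\label{thm_all}
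Suppose that \ref{R1} and \ref{R2} hold and that all moments of $S$ are finite. Then every solution $Z$ of \eqref{eq_k} is normal.
\end{theorem}

\begin{theorem}\label{thm_gain}
Suppose that \ref{R1} holds, that $R_1,\ldots,R_k$ are independent, and that $\E S^p<\infty$ for some $p\ge2$. Then every solution of \eqref{eq_k} satisfies $\E|Z|^a<\infty$ for $0<a<p+2$.
\end{theorem}

Let $\Phi_d$ be the class of functions $\psi$ for which $\psi(\|u\|^2)$ is a characteristic function on $\R^d$, and let $\Phi_\infty=\bigcap_d\Phi_d$. We write $\varphi_{Y_n|\Xi_n}$ for the conditional characteristic function of $Y_n$, and $\widetilde X_n$ for an independent copy of $X_n$.

\begin{theorem}\label{thm_mod}
Let $R$ be any radius and let $\psi\in\Phi_\infty$.
\begin{enumerate}[label=(\roman*),nosep]
\item If \eqref{eq_psi} holds for a single $s>0$, then $\psi(s)\equiv e^{-cs}$ for some $c\ge0$.
\item Suppose that $\|X_n\|\to R$ in distribution, that $X_n'\widetilde X_n\to0$ in probability, and that $\Xi_n$ has characteristic function $\psi(\|u\|^2)$. Fix $t\ne0$. Then $\Var\big(\varphi_{Y_n|\Xi_n}(t)\big)\to0$ if and only if the modulators $\Xi_n$ are normal.
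\end{enumerate}
\end{theorem}

\subsection{Proofs}

Throughout the article, $K$ denotes a finite constant whose value may change from line to line.

\begin{proof}[Proof of Theorems \ref{thm_all} and \ref{thm_gain}]
We treat the theorems together, setting $p=\infty$ for the first. Define
\[
a_*=\sup\{a\ge0:\E|Z|^a<\infty\},\qquad w=\min(a_*,p).
\]

\emph{Step 1: $a_*>0$.} For $0<\theta\le1$, the function $g(x)=\min(1,|x|)^\theta$ is even and subadditive. Separating the largest term of a sum, we obtain
\[
g\Big(\sum_jx_j\Big)\ge\sum_jg(x_j)-\sum_{i\ne j}\min\{g(x_i),g(x_j)\}.
\]
Also, $\min(1,|c|)^\theta g(x)\le g(cx)\le\max(1,|c|)^\theta g(x)$. For $t>0$ and $l=1,2$, put
\[
G_l(t)=\E\min_{j\le l}g(tZ_j)=t^\theta\int_0^{t^{-\theta}}\P(|Z|^\theta>v)^l\dd v .
\]
Multiplying \eqref{eq_k} by $t$, applying $g$, and taking expectations, we find that
\[
\E[\max(1,S)^\theta;S>0]\,G_1(t)\ge\sum_j\E[\min(1,|R_j|)^\theta]\,G_1(t)-k^2\,\E[\max(1,S)^\theta]\,G_2(t).
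\]
Suppose that $a_*=0$. Then $\P(|Z|^\theta>v)$ tends to zero as $v\to\infty$ but is not integrable, so $G_2(t)/G_1(t)\to0$ as $t\to0$. Divide by $G_1(t)$, let $t\to0$, and then let $\theta\to0$. The result is $\P(S>0)\ge\sum_j\P(R_j\ne0)$, which contradicts \ref{R1}.

\emph{Step 2: an identity between Mellin transforms.} For $x\in\R^k$ and $a=\Re z>0$, let
\[
\Delta_z(x)=\Big|\sum_jx_j\Big|^z-\sum_j|x_j|^z .
\]
Let $x^*\ge x^{**}$ be the two largest of the $|x_j|$. Then, locally uniformly in $z$,
\begin{equation}\label{eq_Delta}
|\Delta_z(x)|\le K(x^*)^{a-b}(x^{**})^b\le K\sum_{i\ne j}|x_i|^{a-b}|x_j|^b,\qquad b=\min(1,a/2).
\end{equation}
Indeed, if $x^*\le2kx^{**}$ then every term of $\Delta_z$ is $O((x^{**})^a)$. Otherwise, the mean-value inequality gives the bound $K[(x^*)^{a-1}x^{**}+(x^{**})^a]$.

Set $W=(R_1Z_1,\ldots,R_kZ_k)$ and define
\[
M(z)=\E|Z|^z,\qquad C(z)=\E\Delta_z(W),\qquad D(z)=\E\Big[S^z-\sum_j|R_j|^z\Big].
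\]
By \eqref{eq_Delta}, $C$ is holomorphic for $0<\Re z<\min(2w,w+1)$. Since $D(z)=\E\Delta_{z/2}(R_1^2,\ldots,R_k^2)$, the same bound shows that $D$ is holomorphic for $0<\Re z<p+2$. When $p<\infty$, both assertions use the independence of the $R_j$. By \ref{R1},
\begin{equation}\label{eq_sign}
D<0\ \text{on }(0,2),\qquad D>0\ \text{on }(2,p+2),\qquad D'(2)=\E\sum_jR_j^2\log\frac{S}{|R_j|}>0 ,
\end{equation}
so the only real zero of $D$ is a simple zero at $2$. Taking absolute moments in \eqref{eq_k}, we obtain
\begin{equation}\label{eq_DMC}
D(z)M(z)=C(z),\qquad0<\Re z<w .
\end{equation}
We shall use Landau's theorem \citep[Chapter II, Theorem 5b]{Widder}: if $0<a_*<\infty$, then $M$ has no holomorphic continuation to a neighborhood of $a_*$. If $a_*<2$ then $w=a_*$, and $C/D$ is such a continuation. Therefore $a_*\ge2$ and $w\ge2$.

\emph{Step 3: centering.} By \eqref{eq_sign} and \eqref{eq_DMC}, $C\le0$ on $(0,2)$. Hence
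\[
(\E Z)^2\sum_{i\ne j}\E R_iR_j=C(2)\le0 .
\]
If the $R_j$ are nonnegative, this forces $\E Z=0$. Suppose that they are independent and that $\E Z\ne0$. Taking means in \eqref{eq_k} gives $\E S=\sum_j\E R_j$, and then the last display gives $(\E S)^2\le\sum_j(\E R_j)^2$. This is the case of equality in the triangle inequality for the mean of $(R_1,\ldots,R_k)$, so that vector equals $Sv$ for a fixed unit vector $v$. By \ref{R1}, $v$ has two nonzero coordinates, so $S$ is independent of itself and is constant. Then $\sum_jR_j=S$, and $Z-\E Z$ also solves \eqref{eq_k}. In all cases we may therefore assume that $\E Z=0$, so that $C(2)=0$.

\emph{Step 4: the case $p=\infty$.} If $a_*<\infty$, then $C/D$ is meromorphic for $0<\Re z<a_*+1$ and has no real pole, contrary to Landau's theorem. Thus $Z$ has all moments. For each integer $l\ge3$, \eqref{eq_k} gives
\[
\E Z^l\cdot\E\Big[S^l-\sum_jR_j^l\Big]=\E\Big[\Big(\sum_jW_j\Big)^l-\sum_jW_j^l\Big].
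\]
The coefficient of $\E Z^l$ is positive, and the right-hand side involves only lower moments of $Z$. The first two moments of a solution therefore determine all the others. The law $\mathcal N_1(0,\Var Z)$ is a solution and is determined by its moments, so Theorem \ref{thm_all} follows.

\emph{Step 5: the case $p<\infty$.} For $a=\Re z>2$, define
\[
\Delta_z^\circ(x)=\Delta_z(x)-z\sum_{i\ne j}\sgn(x_i)|x_i|^{z-1}x_j .
\]
Expanding to second order in the argument for \eqref{eq_Delta}, we obtain
\[
|\Delta^\circ_z(x)|\le K\big[(x^*)^{a-2}(x^{**})^2+x^*(x^{**})^{a-1}\big]\le K(x^*)^{a-b}(x^{**})^b,\qquad b=\min(2,a/2).
\]
The $W_j$ are independent, centered, and have all moments of order below $w$. Hence $\E\Delta_z^\circ(W)$ is holomorphic for $2<\Re z<w+2$ and equals $C(z)$ for $2<\Re z<w+1$. Thus $C/D$ extends meromorphically to $0<\Re z<w+2$, with no real pole, and it agrees with $M$ wherever both are defined. By Landau's theorem, $a_*\ge w+2$, and this means that $a_*\ge p+2$.
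\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_mod}]
By the theorem of \citet{Schoenberg}, $\psi(s)=\E e^{-sV}$ for a random variable $V\ge0$. Let $L(s)=\E e^{-sR^2}$. The difference between the two sides of \eqref{eq_psi} is
\[
\E[L(sV)^2]-[\E L(sV)]^2=\Var L(sV).
\]
Since $L$ is strictly decreasing, this vanishes at a given $s>0$ if and only if $V$ is constant. This proves (i). For (ii), Fubini's theorem gives
\[
\Var\big(\varphi_{Y_n|\Xi_n}(t)\big)=\E\psi\big(t^2\|X_n-\widetilde X_n\|^2\big)-\big[\E\psi(t^2\|X_n\|^2)\big]^2 .
\]
As $\|X_n-\widetilde X_n\|^2\to R_1^2+R_2^2$ in distribution, the right-hand side tends to $\Var L(t^2V)$.
\end{proof}

\section{Non-normal solutions}\label{sec_nonnormal}

\subsection{Radii with finitely many moments}

\begin{theorem}\label{thm_main}
Let $p\ge2$, $d\in\N$ and $0<\varepsilon\le1$. There exist a radius $R>0$ with $\E|R-1|^p<\varepsilon$, and numbers $\tau_0>0$ and $\gamma$ with $p+2<2\gamma<p+2+\varepsilon$, that have the following property. For each $\tau\in(0,\tau_0)$ there is a spherically symmetric random vector $\Xi\in\R^d$ such that
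\begin{enumerate}[label=(\roman*),nosep]
\item $(R_1^2+R_2^2)^{1/2}\,\Xi\eqdist R_1\Xi_1+R_2\Xi_2$, where $\Xi_1,\Xi_2$ are copies of $\Xi$ and all the variables are independent;
\item $\Xi$ has covariance matrix $I_d$;
\item $\Xi$ has a positive continuous density that is asymptotic to $\tau\|x\|^{-d-2\gamma}$ as $\|x\|\to\infty$.
\end{enumerate}
\end{theorem}

Each coordinate of $\Xi$ solves \eqref{eq_main} and has an infinite absolute moment of order $2\gamma$. Hence $R$ is not a P\'olya radius, and the number $p+2$ in Theorem \ref{thm_gain} is optimal for every $p\ge2$. Theorems \ref{thm_all}, \ref{thm_mod} and \ref{thm_main} together give the following dichotomy.

\begin{corollary}
Let $0<p\le\infty$ and $d\in\N\cup\{\infty\}$. The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item For every radius with $\E R^a<\infty$ for $0<a<p$, the only solutions $\psi\in\Phi_d$ of \eqref{eq_psi} are $\psi(s)=e^{-cs}$, $c\ge0$.
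\item Either $p=\infty$ or $d=\infty$.
\end{enumerate}
\end{corollary}

\subsection{The operators \texorpdfstring{$T_\rho$}{T}}

Fix $p,d,\varepsilon$ as in Theorem \ref{thm_main}, and fix an integer $m>d+p+3$. For $q\in\R$, let $\cH_q$ be the Banach space of real functions $f\in C^m(0,\infty)$ with finite norm
\[
\max_{0\le j\le m}\ \sup_{s>0}\ s^{-q}\Big|\Big(s\frac{\mathrm d}{\mathrm ds}\Big)^jf(s)\Big| .
\]
For $q>0$, let $\cB_q=\cH_q\cap\cH_{-d}$, with the larger of the two norms. Multiplication is bounded from $\cH_q\times\cH_{q'}$ to $\cH_{q+q'}$, and $\cB_q$ is continuously embedded in $\cH_x$ for $-d\le x\le q$. Fix a smooth function $\chi$ that equals $1$ on $(0,1]$ and $0$ on $[2,\infty)$, and put $h_x(s)=s^x\chi(s)$. For $0<x\le q$ we have $h_x\in\cB_x$ and $h_x-s^x\in\cH_q$.

For a signed measure $\mu$ on $(0,\infty)$, possibly of infinite total variation, define
\[
M_\mu f(s)=\int f(as)\,\mu(\mathrm da).
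\]
Dilations commute with $s\,\mathrm d/\mathrm ds$, so
\begin{equation}\label{eq_norm}
\|M_\mu\|_{\cH_q\to\cH_q}\le\int a^q\,|\mu|(\mathrm da).
\end{equation}

Let $\rho$ be the law of $R^2$, with mean $\bar a$ and Laplace transform $L_\rho$. Apply \eqref{eq_norm} to the functions $e^{-s}$, $1-e^{-s}$ and $e^{-s}-1+s$. We find that
\begin{equation}\label{eq_L}
L_\rho\in\cH_x\ \ (x\le0),\qquad 1-L_\rho\in\cH_x\ \ (0\le x\le1),\qquad L_\rho-1+\bar as\in\cH_x\ \ (1\le x\le2),
\end{equation}
in each case with norm at most $K\int a^x\rho(\mathrm da)$, provided that this integral is finite.

Equation \eqref{eq_psi} states that $M_{\rho*\rho}\psi=(M_\rho\psi)^2$, where $*$ is additive convolution. On substituting $\psi(s)=e^{-s}+f(s)$, it becomes
\begin{equation}\label{eq_T}
T_\rho f=(M_\rho f)^2,\qquad\text{where}\quad T_\rho f=M_{\rho*\rho}f-2L_\rho\,M_\rho f .
\end{equation}
We first find a bounded radius for which the linear operator $T_\rho$ is surjective but not injective.

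\begin{lemma}\label{lem_bounded}
There is a probability measure $\rho_0$ on $(0,1]$, with $\int(1-a)\rho_0(\mathrm da)<\varepsilon/2$ and $\int a^{-d}\rho_0(\mathrm da)<\infty$, such that
\begin{enumerate}[label=(\roman*),nosep]
\item $T_{\rho_0}$ maps $\cB_q$ onto $\cB_q$ for all $q>0$ outside a countable set;
\item $T_{\rho_0}f_0=0$ for some nonzero $f_0\in\cB_{p/2+2}$.
\end{enumerate}
\end{lemma}

By Theorem \ref{thm_all}, this radius admits no non-normal probability law as a solution. We next give it a small power tail, and use $f_0$ to make a pure power $s^\gamma$ admissible as the leading term of $f$.

\begin{lemma}\label{lem_tail}
There exist numbers $\beta,\gamma,q$ with
\[
\beta>p/2,\qquad\beta+1<\gamma<q<\min\{2\beta,(p+2+\varepsilon)/2\},\qquad\gamma\notin\N,
\]
and a probability measure $\rho$ on $(0,\infty)$, such that
\begin{enumerate}[label=(\roman*),nosep]
\item $\int|a^{1/2}-1|^p\rho(\mathrm da)<\varepsilon$, and $\int a^x\rho(\mathrm da)<\infty$ for $-d\le x<\beta$;
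\item $T_\rho$ is a bounded operator from $\cB_q$ onto the Banach space $\cY=\R h_{\beta+1}\oplus\cB_q$;
\item $T_\rho h_\gamma\in\cY$.
\end{enumerate}
\end{lemma}

The last lemma is standard Fourier analysis. We write $\check g$ for the inverse Fourier transform on $\R^d$ of the function $u\mapsto g(\|u\|^2)$.

\begin{lemma}\label{lem_Fourier}
If $0<2q<m-d$ and $g\in\cB_q$, then $|\check g(x)|\le K\|g\|_{\cB_q}(1+\|x\|)^{-d-2q}$. If $\gamma>0$ is not an integer, then $\check h_\gamma(x)\sim c_\gamma\|x\|^{-d-2\gamma}$ as $\|x\|\to\infty$, where $c_\gamma\ne0$.
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem_bounded}]
Choose $\alpha\in(0,1)$ so small that $q_*:=\log_2(2/\alpha)>p/2+2$. Let $E$ equal $0$ with probability $\alpha$ and be standard exponential otherwise. We take $\rho_0$ to be the law of
\[
A=e^{-\theta E},
\]
where $\theta>0$ is small. The two integral conditions hold if $\theta<\varepsilon/2$ and $\theta d\le1/2$. Write $T=T_{\rho_0}$ and $L=L_{\rho_0}$. By \eqref{eq_norm} and \eqref{eq_L}, $T$ is bounded on $\cH_x$ for all $x\ge-d$.

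\emph{Step 1: inversion of $M_{\rho_0*\rho_0}$.} Let $\mathcal A$ be the convolution Banach algebra of signed measures on $[0,\infty)$ with norm $\int e^{y/2}|\mu|(\mathrm dy)$. The Laplace transform of $E/2$ is $(2+\alpha z)/(2+z)$. Its reciprocal is the transform of
\[
\alpha^{-1}\delta_0-2(1-\alpha)\alpha^{-2}e^{-2y/\alpha}\dd y\in\mathcal A,
\]
where $\delta_a$ denotes the unit mass at $a$. Hence the law of $V_0=(E_1+E_2)/2$ is invertible in $\mathcal A$.

Put $V_\theta=-\theta^{-1}\log\{(A_1+A_2)/2\}$. We claim that its law tends in $\mathcal A$ to that of $V_0$ as $\theta\to0$. If $E_1=E_2=0$ then both variables vanish. Otherwise one of $E_1,E_2$ is exponential, and we condition on the value $y$ of the other. The increasing map
\[
x\mapsto-\theta^{-1}\log\{(e^{-\theta x}+e^{-\theta y})/2\}
\]
converges locally uniformly, together with its derivative, to $x\mapsto(x+y)/2$. The conditional densities therefore converge almost everywhere. By Scheff\'e's lemma and dominated convergence, the laws converge in total variation. Since $0\le V_\theta\le V_0$ and $\E e^{V_0/2}<\infty$, the claim follows.

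The invertible elements of $\mathcal A$ form an open set, so we can fix $\theta$ such that the law of $V_\theta$ is invertible. Let $\lambda$ be the image of its inverse under $y\mapsto e^{-\theta y}/2$. Then $\lambda$ is concentrated on $(0,1/2]$ and $\int a^{-d}|\lambda|(\mathrm da)<\infty$. Since $A_1+A_2=2e^{-\theta V_\theta}$, we have $M_{\rho_0*\rho_0}M_\lambda=I$ on every $\cB_q$.

\emph{Step 2: if $f\in\cB_q$ vanishes on an interval $(0,b]$, then $f\in T\cB_q$.} We have $TM_\lambda=I-J$, where $J=2L\,M_{\rho_0}M_\lambda$. Because of the supports of $\lambda$ and $\rho_0$, the function $M_{\rho_0}M_\lambda f$ vanishes on $(0,2b]$. Hence so does $Jf$, and since $L\in\cH_{-d}$,
\[
\|Jf\|_{\cB_q}\le Kb^{-d}\|f\|_{\cB_q},
\]
with $K$ independent of $b$. By iteration,
\[
\|J^nf\|_{\cB_q}\le(Kb^{-d})^n\,2^{-dn(n-1)/2}\|f\|_{\cB_q}.
\]
Thus $g=M_\lambda\sum_{n\ge0}J^nf$ belongs to $\cB_q$, and $Tg=f$.

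\emph{Step 3: surjectivity.} The function
\[
D_0(z)=\E(A_1+A_2)^z-2\,\E A^z,\qquad\Re z>0,
\]
is holomorphic, and it is positive on $(1,\infty)$. It is the Mellin transform of $\mu_0=\rho_0*\rho_0-2\rho_0$, which is the sum of $\alpha^2\delta_2-2\alpha\delta_1$ and an absolutely continuous measure on $(0,2]$. Call $q>0$ \emph{regular} if $q\ne q_*$ and $D_0$ has no zero on the line $\Re z=q$. All but countably many $q$ are regular.

Let $q$ be regular, and regard $a^q\mu_0(\mathrm da)$ as an element of the algebra of finite measures on the multiplicative group $(0,\infty)$. Its discrete part is invertible by a geometric series, because $\alpha^22^q\ne2\alpha$. Multiplying by that inverse, we obtain the identity plus an absolutely continuous measure, and the Fourier transform of this sum has no zero. By Wiener's theorem, every such sum is invertible \citep[Chapter III]{GRS}. It follows from \eqref{eq_norm} that $M_{\mu_0}$ is invertible on $\cH_q$.

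Now $T=M_{\mu_0}+2(1-L)M_{\rho_0}$. By \eqref{eq_L}, the function $\chi(s/b)(1-L(s))$ has norm $O(b)$ in $\cH_0$. Hence
\[
P=M_{\mu_0}+2\chi(s/b)(1-L)M_{\rho_0}
\]
is invertible on $\cH_q$ for small $b>0$. Given $f\in\cB_q$, define $g\in\cB_q$ by $g(s)=\chi(s/(2b))\,(P^{-1}f)(s)$. The value $Tg(s)$ depends only on the restriction of $g$ to $(0,2s]$, so $Tg=f$ on $(0,b]$. Applying Step 2 to $f-Tg$, we obtain (i).

\emph{Step 4: the kernel.} By the Riemann--Lebesgue lemma,
\[
D_0(z+2\pi\mathrm in/\log2)\to\alpha^22^z-2\alpha\qquad\text{as }n\to\infty .
\]
These functions are locally uniformly bounded for $\Re z>0$, so the convergence is locally uniform. The limit vanishes at $q_*$. By Hurwitz's theorem, $D_0$ has a zero $\zeta$ with $x:=\Re\zeta>p/2+2$.

Let $h(s)=\chi(s)\Re s^\zeta$, so that $h\in\cB_x$. For $s\le1/2$ we have
\[
Th(s)=2(1-L(s))\Re\big(s^\zeta\,\E A^\zeta\big),
\]
and therefore $Th\in\cB_{x+1}$. Choose a regular $x'\in(x,x+1)$. By Step 3, there is $g\in\cB_{x'}$ with $Tg=Th$. Since $h\notin\cB_{x'}$, the function $f_0=h-g$ is nonzero, and it satisfies (ii).
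\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_tail}]
We retain $\rho_0$, $f_0$ and $D_0$ from the preceding proof. Let $\omega_b$ be the measure $a^{-b-1}\dd a$ on $(0,\infty)$, and write $\widehat f(b)=\int f\dd\omega_b$. Thus $M_{\omega_b}f(s)=\widehat f(b)s^b$ whenever $f\in\cB_x$ and $0<b<x$.

\emph{Step 1: the exponents $\beta$ and $q$.} For $\beta>0$ and $f\in\cB_x$ with $x>\beta+1$, define the bounded linear functional
\[
\Lambda(f)=\widehat f(\beta)+(\beta+1)\widehat f(\beta+1)=\int_0^\infty\big(f(s)+f'(s)\big)s^{-\beta-1}\dd s .
\]
Since $f_0\ne0$ and $f_0(0+)=0$, the function $f_0+f_0'$ is not identically zero. Its Mellin transform therefore vanishes on no interval, and we can fix $\beta\in(p/2,(p+\varepsilon)/2)$ with $\Lambda(f_0)\ne0$. As $\beta>1$, we can then fix a regular $q$ with
\[
\beta+1<q<\min\{2\beta,(p+2+\varepsilon)/2\}
\]
such that $(\beta+1,q)$ contains no integer. Note that $1<q-\beta<\min(2,\beta)$ and $f_0\in\cB_q$. By Lemma \ref{lem_bounded},
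\begin{equation}\label{eq_onto}
(\Lambda,T_{\rho_0}):\cB_q\to\R\times\cB_q\quad\text{is surjective.}
\end{equation}

\emph{Step 2: the measure $\rho$.} For small $\sigma>0$, let
\begin{equation}\label{eq_rho}
\rho=(1-\sigma)\rho_0+\sigma\beta\,1_{(1,\infty)}\,\omega_\beta .
\end{equation}
Since $\beta>p/2$, and $|a^{1/2}-1|^p\le1-a$ on $(0,1]$, assertion (i) holds for small $\sigma$. Let $\bar a$ be the mean of $\rho$ and put $c=2\sigma\beta\bar a$, so that $c>0$ and $c=O(\sigma)$. We subtract the leading terms of the tails of $\rho$ and $\rho*\rho$ by defining
\begin{gather*}
\mu_1=\rho-\sigma\beta\,\omega_\beta,\qquad
\mu_2=\rho*\rho-2\sigma\beta\,\omega_\beta-(\beta+1)c\,\omega_{\beta+1},\\
\widetilde\mu_2=\mu_2+(\beta+1)c\,1_{(0,1]}\,\omega_{\beta+1}.
\end{gather*}
We claim that, uniformly for $\beta+1\le x\le q$,
\begin{equation}\label{eq_small}
\int a^x\,|\mu_1-\rho_0|(\mathrm da)+\int a^x\,|\widetilde\mu_2-\rho_0*\rho_0|(\mathrm da)=O(\sigma).
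\end{equation}
For the first integral, and for the part of the second over $(0,2]$, this is immediate from the definitions. On $(2,\infty)$, conditioning on the smaller summand shows that $\rho*\rho$ has the density
\[
2\sigma\beta\int_{y<a/2}(a-y)^{-\beta-1}\rho(\mathrm dy).
\]
Choose $\kappa$ with $q-\beta<\kappa<\min(2,\beta)$. For all $u\ge0$,
\[
\big|(1-u)^{-\beta-1}1_{\{u<1/2\}}-1-(\beta+1)u\big|\le Ku^\kappa .
\]
Set $u=y/a$ and integrate, noting that $\int y^\kappa\rho(\mathrm dy)$ is bounded in $\sigma$. We find that the density of $\mu_2$ on $(2,\infty)$ is $O(\sigma a^{-\beta-1-\kappa})$. This proves \eqref{eq_small}.

\emph{Step 3: surjectivity.} Let $f\in\cB_x$, where $\beta+1<x\le q$. Substituting the definitions of $\mu_1$ and $\mu_2$ in \eqref{eq_T}, we obtain
\begin{align}
\widetilde Tf:={}&T_\rho f-c\,\Lambda(f)\,h_{\beta+1}\label{eq_first}\\
={}&M_{\mu_2}f-2L_\rho M_{\mu_1}f-2\sigma\beta\,\widehat f(\beta)\,s^\beta(L_\rho-1+\bar as)+c\,\Lambda(f)\,(s^{\beta+1}-h_{\beta+1}).\label{eq_second}
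\end{align}
By \eqref{eq_L}, $L_\rho-1+\bar as$ is bounded in $\cH_{q-\beta}$, uniformly in $\sigma$. Hence the last two terms of \eqref{eq_second} belong to $\cH_q$, with norms $O(\sigma)\|f\|_{\cB_x}$. Also, $L_\rho-L_{\rho_0}=O(\sigma)$ in $\cH_0$. Together with \eqref{eq_norm} and \eqref{eq_small}, this shows that $\widetilde T-T_{\rho_0}$ has norm $O(\sigma)$ as an operator from $\cB_q$ to $\cH_q$.

The same bound holds from $\cB_q$ to $\cH_{-d}$. This follows from \eqref{eq_first}, since the integrals of $a^{-d}$ against $|\rho-\rho_0|$ and $|\rho*\rho-\rho_0*\rho_0|$ are $O(\sigma)$. Therefore $\widetilde T\to T_{\rho_0}$ in operator norm on $\cB_q$ as $\sigma\to0$.

The surjections form an open set among the bounded operators between two Banach spaces. By \eqref{eq_onto}, $(\Lambda,\widetilde T)$ is surjective for all small $\sigma$. Since $c\ne0$, assertion (ii) follows from \eqref{eq_first}.

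\emph{Step 4: the exponent $\gamma$.} The function $D_\sigma(x)=\int a^x(\mu_2-2\mu_1)(\mathrm da)$ is continuous on $(\beta+1,q]$. By \eqref{eq_small},
\[
D_\sigma(x)=D_0(x)-\frac{(\beta+1)c}{x-\beta-1}+O(\sigma),
\]
uniformly on that interval. Since $D_0(q)>0$, we can fix $\sigma>0$ so small that (i) and (ii) hold and $D_\sigma(q)>0$. As $x\downarrow\beta+1$, $D_\sigma(x)\to-\infty$. Hence $D_\sigma(\gamma)=0$ for some $\gamma\in(\beta+1,q)$, and $\gamma$ is not an integer.

The operator $M_{\mu_2-2\mu_1}$ annihilates $s^\gamma$. For $f=h_\gamma$, the first two terms of \eqref{eq_second} therefore sum to
\[
M_{\mu_2-2\mu_1}(h_\gamma-s^\gamma)+2(1-L_\rho)\,M_{\mu_1}h_\gamma .
\]
This function lies in $\cH_q$, because $h_\gamma-s^\gamma\in\cH_q$, $1-L_\rho\in\cH_{q-\gamma}$ and $M_{\mu_1}h_\gamma\in\cH_\gamma$. The other two terms were shown in Step 3 to lie in $\cH_q$. Finally, $\widetilde Th_\gamma\in\cH_{-d}$ by \eqref{eq_first}. Thus $\widetilde Th_\gamma\in\cB_q$, which is (iii).
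\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_Fourier}]
Each partial derivative of $g(\|u\|^2)$ of order $l\le m$ is bounded by
\[
K\|g\|_{\cB_q}\,\|u\|^{-l}\min(\|u\|^{2q},\|u\|^{-2d}).
\]
Decompose the function by a smooth dyadic partition of unity, and integrate by parts $m$ times in each piece. This gives
\[
|\check g(x)|\le K\|g\|_{\cB_q}\sum_{j\in\mathbb Z}2^{jd}\min(2^{2jq},2^{-2jd})\,(1+2^j\|x\|)^{-m}.
\]
The sum is bounded. Splitting it at $2^j=\|x\|^{-1}$ and using $m>d+2q$, we see that it is also $O(\|x\|^{-d-2q})$.

Away from the origin, the inverse Fourier transform of the tempered distribution $\|u\|^{2\gamma}$ is $c_\gamma\|x\|^{-d-2\gamma}$, where
\[
c_\gamma=4^\gamma\pi^{-d/2}\,\Gamma(\gamma+d/2)/\Gamma(-\gamma)\ne0
\]
\citep[Chapter II, \S3]{GS}. The function $\|u\|^{2\gamma}-h_\gamma(\|u\|^2)$ is smooth, and all its derivatives of sufficiently high order are integrable. Its transform therefore decays at infinity faster than every power.
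\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $R^2$ have the law $\rho$ of Lemma \ref{lem_tail}, and write $Q(f)=(M_\rho f)^2$. Since $q/2<\beta<\gamma$, the operator $M_\rho$ is bounded from $\cB_\gamma$ to $\cH_{q/2}\cap\cH_{-d/2}$. Hence $Q$ maps $\cB_\gamma$ into $\cB_q$, and
\begin{equation}\label{eq_Q}
\|Q(f)-Q(g)\|_{\cB_q}\le K\big(\|f\|_{\cB_\gamma}+\|g\|_{\cB_\gamma}\big)\|f-g\|_{\cB_\gamma}.
\end{equation}

We solve \eqref{eq_T} by the iteration of \citet{Graves}. For small real $t$, let $f_1=th_\gamma$. By Lemma \ref{lem_tail}(iii), the residual $y_1=Q(f_1)-T_\rho f_1$ belongs to $\cY$ and has norm $O(|t|)$. Suppose that $f_n$ has been defined, with residual $y_n=Q(f_n)-T_\rho f_n\in\cY$. By Lemma \ref{lem_tail}(ii) and the open mapping theorem, there is $g_n\in\cB_q$ with $T_\rho g_n=y_n$ and $\|g_n\|_{\cB_q}\le K\|y_n\|_{\cY}$. Put $f_{n+1}=f_n+g_n$. Then $y_{n+1}=Q(f_{n+1})-Q(f_n)$, so by \eqref{eq_Q},
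\[
\|y_{n+1}\|_{\cY}\le K\Big(|t|+\sum_{j\le n}\|y_j\|_{\cY}\Big)\|y_n\|_{\cY}.
\]
If $|t|$ is small enough, induction gives $\|y_{n+1}\|_{\cY}\le\frac12\|y_n\|_{\cY}$ for all $n$. Thus $g=\sum_ng_n$ converges in $\cB_q$, with $\|g\|_{\cB_q}\le K|t|$, and $th_\gamma+g$ solves \eqref{eq_T}. Equivalently,
\[
\psi(s)=e^{-s}+th_\gamma(s)+g(s),\qquad\psi(0)=1,
\]
is a continuous solution of \eqref{eq_psi}.

It remains to show that $\psi\in\Phi_d$. Choose the sign of $t$ so that $tc_\gamma>0$. We have
\[
\check\psi(x)=(4\pi)^{-d/2}e^{-\|x\|^2/4}+t\,\check h_\gamma(x)+\check g(x).
\]
By Lemma \ref{lem_Fourier}, $|\check g(x)|\le K|t|(1+\|x\|)^{-d-2q}$. Since $q>\gamma$, there is a number $x_0$, \emph{independent of $t$}, such that $t\check h_\gamma(x)+\check g(x)>0$ for $\|x\|\ge x_0$. On the ball $\|x\|\le x_0$, the Gaussian term has a positive lower bound and the other two terms are $O(|t|)$. Therefore $\check\psi>0$ everywhere when $|t|$ is small.

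The function $\check\psi$ is continuous, radial, and asymptotic to $tc_\gamma\|x\|^{-d-2\gamma}$, so it is integrable. By Fourier inversion, it is a probability density with characteristic function $\psi(\|u\|^2)$. Its covariance matrix is $2I_d$, because $\psi(s)=1-s+o(s)$ as $s\to0$. Let $\sqrt2\,\Xi$ have this density. Then (i) follows from \eqref{eq_psi}, and (ii) and (iii) hold with $\tau=2^{-\gamma}tc_\gamma$.
\end{proof}

\section{Examples of P\'olya radii with heavy tails}\label{sec_examples}

An individual radius can be a P\'olya radius without having all moments. We show this by a standard contraction argument in a Fourier metric; cf.\ \citet{GTW}. In this section $R>0$ and $S=(R_1^2+R_2^2)^{1/2}$.

\begin{lemma}\label{lem_contract}
Let $\E R^a<\infty$, where $2<a\le3$. Suppose that the law of $R$ is the multiplicative convolution of the law of $S$ with a finite signed measure $\lambda$ on $(0,\infty)$, and that $2\int u^a|\lambda|(\mathrm du)<1$. Then $R$ is a P\'olya radius.
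\end{lemma}

\begin{proof}
Let $Z$ solve \eqref{eq_main}. Then $\E|Z|^a<\infty$ by Theorem \ref{thm_gain}, and $\E Z=0$ because $\E S<2\,\E R$. Let $N$ be centered normal with the same variance as $Z$, and independent of $R$. The characteristic functions $\varphi_1,\varphi_2$ of $RZ$ and $RN$ both satisfy $\varphi(t)=\int\varphi(ut)^2\lambda(\mathrm du)$. By Taylor's theorem,
\[
\Delta=\sup_{t\ne0}|t|^{-a}|\varphi_1(t)-\varphi_2(t)|
\]
is finite. The equation gives $\Delta\le2\Delta\int u^a|\lambda|(\mathrm du)$, so $\Delta=0$ and $RZ\eqdist RN$. Cancelling $\E R^x$, we obtain $\E Z_\pm^x=\E N_\pm^x$ for $0<x<2$, where the subscripts denote positive and negative parts. By uniqueness of Mellin transforms, $Z\eqdist N$.
\end{proof}

\begin{example}
For the multivariate $t$-distributed data of \citet[Example 3.5]{BR25}, the limiting squared radius is a multiple of $1/\chi^2_\nu$. Let $\nu>2$ and $b=\nu/2$. After rescaling, $R^2=1/G_b$, where $G_b$ has the gamma law with shape $b$. Then $S^{-2}\eqdist G_{2b}B(1-B)$, where $B\sim\mathrm{Beta}(b,b)$ is independent of $G_{2b}$. For $z<b$, the duplication formula gives
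\[
\frac{\E R^{2z}}{\E S^{2z}}=\frac{\Gamma(b)\,\Gamma(2b-2z)}{\Gamma(b-z)\,\Gamma(2b-z)}
=4^{-z}\,\frac{\Gamma(2b)\,\Gamma(b+\frac12-z)}{\Gamma(b+\frac12)\,\Gamma(2b-z)} .
\]
For $z<b+\frac12$, the last expression equals $\E U^{2z}$, where $1/(4U^2)\sim\mathrm{Beta}(b+\frac12,b-\frac12)$. Hence $R\eqdist US$, with $U$ independent of $S$. The same expression shows that $2\,\E U^2=2\,\E U^\nu=1$. By strict convexity, $2\,\E U^a<1$ for $2<a<\nu$, so $R$ is a P\'olya radius by Lemma \ref{lem_contract}.

By contrast, the radius defined by \eqref{eq_rho} has $\P(R>x)=\sigma x^{-2\beta}$ for $x\ge1$. Taking $\nu=2\beta$ above and rescaling, we obtain two radii with asymptotically equal tails, of which exactly one is a P\'olya radius.
\end{example}

\begin{example}
Suppose that $\E[1+R^3;R\ne1]$ is small. Consider the Banach algebra of signed measures on $(0,\infty)$ under multiplicative convolution, with norm $\int(1+u^3)|\mu|(\mathrm du)$. In this algebra the laws of $R$ and $S$ are close to $\delta_1$ and $\delta_{\sqrt2}$, respectively. Their quotient $\lambda$ therefore exists and is close to $\delta_{1/\sqrt2}$. Since $2\cdot2^{-3/2}<1$, Lemma \ref{lem_contract} applies with $a=3$. Thus P\'olya's theorem survives perturbations of its coefficients that are small in weighted total variation, although smallness in $L^p$ is not enough.
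\end{example}

\section{Concluding remarks and open problems}\label{sec_conclusions}

Equation \eqref{eq_psi} characterizes the normal law if the radius has all moments, or if $\psi$ generates a spherically symmetric law in every dimension. No finite number of moments and dimensions, even in combination, is sufficient. In particular, the uniqueness of Gaussian modulators holds for every limiting radius, while the one-dimensional characterization that it suggests is false in general.

Our non-normal solutions have power tails. We do not know whether a non-normal $Z$ with an analytic characteristic function can solve \eqref{eq_main}; by Theorem \ref{thm_all}, the radius would need to have an infinite moment.

The radius in Theorem \ref{thm_main} has an atom, which was used to invert $M_{\rho_0*\rho_0}$ and to produce the zeros of $D_0$. It would be interesting to find an example with a density, and to decide whether every radius in $L^p$, like the constant radius, is an $L^p$-limit of radii that are not P\'olya radii.

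\end{document}
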